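# Addressing Catastrophic Forgetting without Replay: The Price of Label Permutations in Streaming Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic test of continual learning presents a classification stream whose $C$ labels are permuted again and again at unknown times. A learner that keeps its features should pay only for renaming its outputs. We determine what it costs to achieve this without replay or task boundaries. Suppose that a statistical-query learner of complexity $N$, such as perturbed gradient descent on a neural network, can separate each pair of classes. We convert it into a streaming learner that makes at most $C$ extra mistakes per permutation, after a one-time cost of $N^{O(\log C)}$. Tasks may be as short as $O(\log C)$ samples. The guarantee holds on every time interval, so plasticity does not decay with age. We then prove, unconditionally, that the order of the exponent is optimal. There are problems on $O(n)$-bit inputs that can be learned with $O(n)$ bits of memory and polynomially many samples. Once their labels are permuted, every learner with $o(n^2/\log C)$ bits stays at chance for $n^{\Omega(\log C)}$ steps, although a replay buffer of $O(n)$ samples suffices.

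## 1 Challenges of Label-Permuted Streams

Neural networks trained on changing data overwrite useful features, which is *catastrophic forgetting* (McCloskey & Cohen 1989). They also become less able to learn, which is *loss of plasticity* (Dohare et al. 2024). Elsayed and Mahmood (2024) studied both issues in *streaming learning*, where samples cannot be stored and task boundaries are unknown. Their test for forgetting permutes the labels of a dataset every 2500 samples. Every feature remains useful after a permutation, so a learner should improve from task to task. In their experiments Adam barely does, whereas their method, UPGD, does.

These experiments raise a general question. *If a problem can be learned from a stationary stream, can a streaming learner also accumulate its features while the labels keep being permuted?*

Protecting good features is only part of the difficulty. When each task is too short to learn from, weak evidence must be added up across tasks. This requires knowing which label of one task corresponds to which label of the next. Finding that correspondence seems to require the very features being learned.

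We show that this circle can be broken for every statistical-query learner, and we determine the price. Our learner pays at most $C$ mistakes per permutation, a small error rate inherited from the base learner, and the one-time cost below. Here $N$ is the complexity of the base learner.

| Base learner | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|
| separates each pair of classes | $N^{O(\log C)}$ | $N^{\Omega(\log C)}$ |
| uses all classes at once | $N^{O(C\log C)}$ | $N^{\Omega(C)}$ |
| uses all classes, with well-conditioned features supplied | $N^{O(1)}$ | |

For any fixed number of classes, forgetting and loss of plasticity can therefore both be avoided at polynomial cost. The degree of the polynomial must grow with the number of classes. Elsayed and Mahmood suggested on empirical grounds that more classes make these streams harder, and our bounds give a worst-case form of that suggestion.

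## 2 Related Works

**Tracking and Lifelong Learning.** Tracking bounds for linear classifiers charge for the distance that the target moves (Cavallanti et al. 2007). A permutation can move it by its whole norm, so each switch is charged like learning anew. Balcan et al. (2015) and Cao et al. (2022) prove that representations can be reused across tasks. Their learners know the boundaries and may draw enough data to learn a task on its own. We assume neither.

**Memory in Continual Learning.** Knoblauch et al. (2020) and Chen et al. (2022) bound the memory needed to remain accurate on many past tasks. In our hard problems, a classifier of $O(n)$ bits serves all tasks up to renaming, and the memory is needed to *find* it. Our proof builds on time-space lower bounds for learning (Raz 2016, Garg et al. 2018). Like Raz, we approximate a learner by one whose knowledge has a simple form. We do so with a density-restoring partition in the style of Göös et al. (2017), together with small-bias functions (Naor & Naor 1993, Alon et al. 1992).

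**Learning without Class Names.** Hsu et al. (2019) train classifiers from same-class pairs, and Vandermeulen and Scott (2019) study identifiability from grouped samples. Fotakis et al. (2021) simulate statistical queries from sufficiently informative coarse labels. In our setting a single labeled sample may say nothing about the target.

**Recovery from Moments.** Linearly independent vectors can be recovered from their third moments (Anandkumar et al. 2014). Without independence, Diakonikolas and Kane (2020) use vanishing polynomials to cover $C$ hidden vectors, with exponent $O(\log^2 C)$. We borrow vanishing polynomials from them. Our sampler has exponent $O(\log C)$ and does not store a cover. Hiding a signal behind matching moments is familiar from multi-reference alignment (Bandeira et al. 2020).

## 3 Method

Our approach is to simulate a given learner using only statistics that do not depend on the names of the classes.

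A *problem* is a distribution $D$ on $\mathcal X\times[C]$, where $C\ge2$. A *stream* is a sequence of problems $D_t$ and permutations $\pi_t$, fixed in advance. At time $t$, a pair $(x_t,c_t)\sim D_t$ is drawn independently. The learner sees $x_t$, predicts $\hat y_t$, and then sees the label $y_t=\pi_t(c_t)$. A *task* is a maximal interval on which $(D_t,\pi_t)$ is constant. We put
$$d=\lfloor\log_2C\rfloor+1,\qquad\text{so that } C<2^d\le2C,$$
and assume for the upper bound that every task has at least $4d$ samples. *Memory* means the number of bits kept between samples.

The *signature* of a feature $\phi:\mathcal X\to[-1,1]$ is the vector $v(\phi)\in\mathbb R^C$ given by
$$v_a(\phi)=\mathbb E_D\big[\phi(x)\mathbf 1\{c=a\}\big].$$

A *base learner* $\mathcal A$ is a randomized statistical-query algorithm (Kearns 1998) with parameters $(N,M,\epsilon)$. It makes at most $N$ queries $\phi$ and receives answers accurate to $1/N$. Its state, each query, and its output are described by $M$ bits. We take $\epsilon\le1/4$ and $N\ge\max(C,1/\epsilon)$. In both definitions below, it must succeed with probability at least $1/2$ however the errors in the answers are chosen.

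- $\mathcal A$ learns $D$ *pairwise* if, for all classes $a\ne b$, given the answers $v_a(\phi)$, $v_b(\phi)$ and $\mathbb E\phi(x)$, it outputs $h:\mathcal X\to\{0,1\}$ with $v_a(1-h)+v_b(h)\le\epsilon$.
- $\mathcal A$ learns $D$ *jointly* if, for every numbering of the classes, given the answers $v(\phi)$, it outputs a classifier with error at most $\epsilon$.

For example, the statistical-query perceptron (Blum et al. 1998) learns pairwise every multiclass problem that is linearly separable with a margin.

As another example, run $T$ steps of gradient descent on the two-class population loss of any network with $p$ weights. Clip the sample gradient coordinates to $[-1,1]$, and add Gaussian perturbations of standard deviation $\sigma$. By Pinsker's inequality, gradient errors of $2/N$ change the law of the trajectory by at most $\sqrt{pT}/(N\sigma)$ in total variation. If this training succeeds with probability $3/4$ on each pair, it is therefore a pairwise base learner with polynomial $N$.

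### 3.1 Estimating Moments without Task Boundaries

Define the *moments*
$$\langle\phi_1,\dots,\phi_k\rangle=\sum_{a=1}^C\prod_{i=1}^kv_a(\phi_i).$$
Within one task, this is the expectation of
$$Z_t^{(j)}=\mathbf 1\{y_t=y_{t+j}=\dots=y_{t+(k-1)j}\}\prod_{i=1}^k\phi_i(x_{t+(i-1)j})$$
for any spacing $j$. Windows that cross a boundary are biased, and they may form a constant fraction of all windows. However, doubling the spacing doubles the total bias, so Richardson extrapolation removes it.

**Lemma 1.** *Fix $\phi_1,\dots,\phi_k$, with $k\le2d$, before a stretch of $H+4d$ steps on which $D_t=D$. The average of $2Z_t^{(1)}-Z_t^{(2)}$ over the first $H$ steps estimates $\langle\phi_1,\dots,\phi_k\rangle$ with bias at most $8k/H$ and variance at most $36k/H$.*

We may thus request moments to any accuracy $\delta$, using fresh samples for each request.

### 3.2 The Utility of a Feature

The learner keeps a list of *protected* features $\phi_1=1,\phi_2,\dots,\phi_R$. Let $V$ be the $C\times R$ matrix of their signatures. Its $a$-th row $\lambda_a\in[-1,1]^R$ is the *code* of class $a$. With $\eta=1/(4N)$, define the *utility* of a new feature by
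$$U(\phi)=\min_{w\in\mathbb R^R}\Big\{\|w\|^2+\eta^{-2}\|v(\phi)-Vw\|^2\Big\}.\tag{1}$$
The objective depends only on second moments.

The procedure `Answer`$(\phi,\lambda)$ minimizes the estimated objective. If the minimum exceeds $2$, it adds $\phi$ to the protected list. Otherwise it returns $\hat w\cdot\lambda$, where $\hat w$ is the minimizer. Call $\lambda$ *accurate for $a$* if $\|\lambda-\lambda_a\|_\infty\le\zeta$, where $\zeta=\eta/R$.

**Lemma 2.** *If $\delta\le\eta^2/(10R+10)$ throughout, at most $R_{\max}=O(C\log N)$ features are ever protected. If $\lambda$ is accurate for $a$, any value returned by* `Answer`$(\phi,\lambda)$ *is within $1/N$ of $v_a(\phi)$.*

### 3.3 Generating Class Codes

Moments of order $2d$ need not determine the codes, and guessing a code outright would cost about $N^{R}$ trials. The next lemma shows that $2d$ guessed numbers are enough.

**Lemma 3.** *For $R\le R_{\max}$, there is a randomized procedure* `Generate` *whose output, for each class $a$, is accurate for $a$ with probability at least $q=N^{-O(d)}$. It requests $\mathrm{poly}(C,R)$ moments of order at most $2d$ to accuracy $N^{-O(d)}$, with arbitrary errors within that accuracy. It uses $N^{O(1)}$ time and $\mathrm{poly}(C,\log N)$ bits.*

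### 3.4 Invariant Generate-and-Test (IGT)

Our algorithm generates candidates at random and keeps those that pass a test, as in the representation search of Mahmood and Sutton (2013). A *region* is a function $\rho:\mathcal X\to\{0,1\}$, intended to be the indicator of one class.

> **Algorithm 1: IGT with a pairwise base learner.**
>
> Let $B=\lceil C\ln(1/\epsilon)\rceil$ and $K=N^{O(d)}$. Cut time into blocks of a fixed length.
>
> **Search, once per block.** Start with the protected list $(1)$ and run the following pass. Restart the pass whenever a new feature is protected.
>
> 1. Empty the list of regions, and perform steps 2–4 $K$ times.
> 2. Set $\lambda\leftarrow$ `Generate` and $\rho\leftarrow1$.
> 3. Perform $B$ rounds of the following.
>    - In each of $K$ trials, draw $\lambda'\leftarrow$ `Generate`. Run $\mathcal A$ on the answers `Answer`$(\phi,\lambda)$, `Answer`$(\phi,\lambda')$ and $\langle\phi\rangle$. Its output $h$ is a candidate if `Answer`$(1-h,\lambda)\le2\epsilon$.
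>    - Among the candidates and the constant $1$, take the $h$ with the least estimated $\langle\rho h\rangle$. Set $\rho\leftarrow\rho h$.
> 4. Submit $\rho$ to the selection rule of Appendix A.4, which keeps at most $C$ regions.
>
> Return the classifier $f$, where $f(x)$ is the index of the first kept region containing $x$, or $1$ if there is none.
>
> **Prediction.** Use the classifier $f$ of the previous block. Predict the label of the most recent sample with the same value of $f$.

The versions for joint base learners are described in Appendix A.4.

## 4 Results

### 4.1 IGT Against Catastrophic Forgetting and Loss of Plasticity

**Theorem 1.** *Consider any stream whose tasks have at least $4d$ samples. Let $I$ be any interval on which $D_t=D$ and the permutation changes $S$ times. The expected number of mistakes of IGT on $I$ is at most*
$$C\,S+\epsilon'|I|+T_0,\tag{2}$$
*with the following parameters.*

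*(a) If $\mathcal A$ learns $D$ pairwise, then $\epsilon'=O(C^2\epsilon\log(1/\epsilon))$ and $T_0=N^{O(\log C)}$.*

*(b) If $\mathcal A$ learns $D$ jointly, then $\epsilon'=O(C\epsilon)$ and $T_0=N^{O(C\log C)}$.*

*(c) Suppose in case (b) that IGT is also given $C$ features of $M$ bits each, whose signature matrix has least singular value at least $1/N$. Then $T_0=N^{O(1)}$.*

*IGT stores no inputs and is not told the boundaries. It uses $O(C^2M\log N)+\mathrm{poly}(C,\log N)$ bits. Its time per sample is polynomial in $N$ and $M$ if running $\mathcal A$ and evaluating its functions take polynomial time.*

The first term of (2) expresses the absence of forgetting: the cost of a permutation does not depend on the dimension, the architecture, or the difficulty of the problem. It is nearly the best possible. Even a learner that is told the classes must guess the label of each class at its first appearance. Under uniformly random permutations, this costs $C-O(\log C)$ mistakes per task in which all classes appear.

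The last term expresses plasticity. It does not depend on when $I$ begins or on what came before. In particular, (2) applies afresh after the inputs are permuted, provided that $\mathcal A$ learns the new problem.

### 4.2 Limits of Learning without Replay

**Theorem 2.** *There are absolute constants $c_0>0$ and $C_0$ such that the following holds for all $C\ge C_0$. Let (a) $n\ge C^2$, or (b) $n\ge2^C$. In each case there is a finite family of problems on $2n$-bit inputs, with equally likely classes that are determined by the input, such that:*

1. *One base learner with $N=n^{13}$ and $M=O(n)$ learns every member with zero error. It does so pairwise and jointly in case (a), and jointly in case (b).*
2. *Draw a uniformly random member, and draw a fresh uniform permutation every $\ell$ steps, for any $1\le\ell\le n^2$. Every learner with at most $c_0n^2/\log C$ bits of memory satisfies*
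$$\Pr(\hat y_t=y_t)\le\frac1C+\frac1n$$
*for all $t\le n^{c_0\log C}$ in case (a), and for all $t\le n^{c_0C}$ in case (b). This holds even if it knows the boundaries and has unlimited computing time.*

The theorem covers SGD, Adam, UPGD and regularization methods, on any network whose total state fits the memory bound. It also covers IGT once $n$ exceeds a fixed power of $C$. Taking $\ell=n^2$ and $\epsilon=1/N$ shows that $T_0=N^{\Theta(\log C)}$ is the right order in Theorem 1(a). The exponent in Theorem 1(b) is right up to a factor $O(\log C)$.

Replay removes the obstacle. Let $\ell=n^2$. In the construction, the target of a task is specified by a $2n$-bit key and a permutation, so there are $2^{O(n)}$ possible targets. A learner can store $O(n)$ samples of the first task and search exhaustively for a consistent one. By a union bound, the result has error at most $1\%$ with high probability. The prediction rule of Algorithm 1 then handles all later tasks. This takes $O(n^2)$ bits, so the memory threshold is tight up to a factor $O(\log C)$.

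The hard problems contain a short password and a long key. Aligning the classes across tasks reveals the password, the password reveals the key, and the key aligns the classes. Because this dependence is circular, the two secrets cannot be treated one after the other. Appendix B handles them together.

## 5 Conclusion

We showed that features learnable by statistical queries can be accumulated from a label-permuted stream without replay or task boundaries. Each permutation then costs at most $C$ mistakes, at any age of the learner. For pairwise learnable problems, the worst-case price of getting started is $N^{\Theta(\log C)}$ samples. When the number of classes grows, no method with little memory can replace replay at polynomial cost.

## A Analysis of IGT

### A.1 Proof of Lemma 1

Let $\mu$ be the moment. A window inside one task has $\mathbb EZ_t^{(j)}=\mu$.

Consider a boundary between times $b$ and $b+1$. The windows that cross it start in $[b-2k+3,b]$. These ranges are disjoint for different boundaries, because tasks have at least $4d\ge2k$ samples. If the boundary falls between the $i$-th and $(i+1)$-th samples of a window, then
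$$\mathbb EZ_t^{(j)}=\sum_y\prod_{l\le i}v_{\pi_b^{-1}(y)}(\phi_l)\prod_{l>i}v_{\pi_{b+1}^{-1}(y)}(\phi_l).$$
This value does not depend on $j$, and exactly $j$ starting times $t$ produce it. Its contributions to the bias of $\sum_t(2Z_t^{(1)}-Z_t^{(2)})$ therefore cancel.

The only exceptions are the at most two boundaries whose ranges are cut by an end of the sum. Each contributes at most $4(k-1)$, which gives the bias bound.

The summands lie in $[-3,3]$ and are independent when their starting times differ by more than $2k-2$. This gives the variance bound. ∎

The proof is unchanged if each value $\phi_i(x_t)$ is rounded at random to $\pm1$ with the same mean. The estimator then needs only a counter and $O(d^2)$ bits about recent samples.

### A.2 Proof of Lemma 2

Let $J$ be the objective in (1) and $\hat J$ its estimate. Then
$$|\hat J(w)-J(w)|\le\frac{\delta}{\eta^2}(1+\|w\|_1)^2\le\frac{1+\|w\|^2}{10}\le\frac{1+J(w)}{10}.$$
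In particular, the quadratic $\hat J$ has a minimizer $\hat w$.

If $\hat J(\hat w)\le2$, then $J(\hat w)<4$. Hence $\|\hat w\|\le2$ and $\|v(\phi)-V\hat w\|\le2\eta$, and
$$|\hat w\cdot\lambda-v_a(\phi)|\le2\sqrt R\,\zeta+2\eta\le1/N.$$

If $\hat J(\hat w)>2$, then $U(\phi)>1$. We use the standard determinant potential (e.g., Abbasi-Yadkori et al. 2011). Since $U(\phi)=v(\phi)^\top(\eta^2I+VV^\top)^{-1}v(\phi)$, protecting $\phi$ multiplies $\det(I+\eta^{-2}VV^\top)$ by $1+U(\phi)>2$. Signatures have norm at most $1$, so $2^{R-1}\le(1+16N^2R)^C$. As $N\ge C$, this gives $R=O(C\log N)$. ∎

### A.3 Proof of Lemma 3

**The procedure.** Set
$$P=\Big\lceil\frac{11000\,C^2d^3R^3}{\zeta}\Big\rceil,\quad Q=8dRP,\quad L=2QR,\quad\omega=\frac1{\lceil5L/\zeta\rceil},\quad\theta=\Big(\frac\omega2\Big)^d.$$
Take $\delta=N^{-O(d)}$ with $2\cdot4^d\delta<\theta^2$. The grid $\Omega=\omega\mathbb Z\cap[-1,1]$ has at most $18L/\zeta=N^{O(1)}$ points.

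For $j=1,\dots,2d$, draw $g_j\in[Q]^R$, $\nu_j\in[P]$ and $u_j\in\Omega$, uniformly and independently. The number $u_j$ is a guess of $g_j\cdot\lambda_a/L$.

To output coordinate $i$, form the features
$$\psi_j=\frac1L\Big(\sum_{l=1}^Rg_{jl}\phi_l+\nu_j\phi_i\Big),$$
which take values in $[-1,1]$. Each class $c$ has a point $z_c\in\mathbb R^{2d}$ with coordinates
$$z_{cj}=v_c(\psi_j)=(g_j+\nu_je_i)\cdot\lambda_c/L.$$
A candidate value $\xi\in\Omega$ for $\lambda_{ai}$ predicts that $z_a$ is near $w(\xi)=u+\xi\nu/L$.

Split the $2d$ coordinates into two halves, and restrict all points to one half at a time. Identify a multilinear polynomial $p$ in these $d$ variables with its $2^d$ coefficients. Then $\sum_cp(z_c)^2=p^\top Gp$, where the entries of $G$ are moments of order at most $2d$. Let $\hat G$ be the estimate of $G$. The half *refutes* $\xi$ if some $p$ satisfies
$$\|p\|_\infty\le1,\qquad\|\hat Gp\|_\infty\le2^d\delta,\qquad p\ge\theta\ \text{ at all corners of }\ w(\xi)+[-\omega,\omega]^d.\tag{3}$$
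This is a linear program with at most $2C$ variables. Output the first $\xi$ that neither half refutes, or $0$ if there is none. The resource bounds are immediate.

For the analysis, fix $a$. With probability $|\Omega|^{-2d}$, independently of $(g,\nu)$, every $u_j$ is the rounding of $g_j\cdot\lambda_a/L$ to the grid. Assume that this happens.

**The right value survives.** If $\xi$ is the rounding of $\lambda_{ai}$, the cube in (3) contains $z_a$. A multilinear polynomial attains its minimum over a cube at a corner, so (3) would give $p(z_a)\ge\theta$. But (3) also gives $p(z_a)^2\le p^\top Gp\le2\cdot4^d\delta<\theta^2$, a contradiction.

**Wrong values are refuted.** Since $2^d>C$, each half has a multilinear polynomial $p^*$ with $\|p^*\|_\infty=1$ that vanishes at all the $z_c$. Choose it as a function of the vectors $g_j+\nu_je_i$ alone. As $Gp^*=0$, both $\pm p^*$ satisfy the first two conditions in (3), whatever the estimation errors are.

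Let $|\xi-\lambda_{ai}|>\zeta$. The cube in (3) lies inside the cube of radius $2\omega$ centered at
$$w^\circ=z_a+(\xi-\lambda_{ai})\nu/L.$$
Say that a half *fails* unless $p^*$ has one sign, and absolute value at least $\theta$, at all corners of this larger cube. A half that does not fail refutes $\xi$.

The joint law of $(g_j+\nu_je_i,\nu_j)_j$ is within total variation $2dP/Q=1/(4R)$ of that of $(g_j,\nu_j)_j$. At this cost, we may treat $\nu$ as independent of the points $z_c$ and of both polynomials $p^*$. Condition on these. The coordinates of $w^\circ$ are then independent, and each is uniform on $P$ values more than $4\omega$ apart. Each coordinate therefore falls in a given interval of length $4\omega$ with probability at most $1/P$. All corners lie in $[-2,2]^d$.

*Small values.* For real $A,A'$ and $|x|\le2$, we have
$$|A+xA'|\ge\tfrac\omega2\max(|A|,|A'|)$$
outside an interval of length $4\omega$. Indeed, if $|A'|\le|A|/4$, the left side is at least $|A|/2$. Otherwise it is at least $2\omega|A'|$ whenever $|x+A/A'|\ge2\omega$.

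Write $p^*=A+x_dA'$, where one of the polynomials $A,A'$ has a coefficient $\pm1$, and use induction on $d$. A given corner has $|p^*|<\theta$ with probability at most $d/P$.

*Sign changes.* Along an edge of the cube, $p^*$ is affine. Given the other coordinates, a sign change confines one coordinate of $w^\circ$ to an interval of length $4\omega$. This has probability at most $1/P$.

There are $2^d$ corners and $d2^{d-1}$ edges, so a half fails with probability at most $3Cd/P$. The two halves are independent. Summing over $\xi$ and $i$, the probability that both halves fail for some wrong value is at most
$$\frac14+R\cdot\frac{18L}{\zeta}\Big(\frac{3Cd}{P}\Big)^2=\frac14+\frac{2592\,C^2d^3R^3}{\zeta P}\le\frac12.$$
The output is thus accurate for $a$ with probability at least $\frac12|\Omega|^{-2d}=N^{-O(d)}$. ∎

### A.4 Proof of Theorem 1

**Accuracy of the estimates.** Take $\delta=N^{-O(d)}$ small enough for Lemmas 2 and 3 and for the estimates below. The search gives up if the protected list exceeds $R_{\max}$. In case (a), it therefore makes at most $N^{O(d)}$ requests. By Lemma 1 and Chebyshev's inequality, $H=N^{O(d)}$ makes all of them $\delta$-accurate with probability $1-\epsilon$. Choose a block length $T_1\ge C/\epsilon$ that accommodates the search. The same reasoning applies in cases (b) and (c), with the request counts given below.

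Fix a block inside $I$. We analyze the execution in which every inaccurate estimate is replaced by the true value. It equals the real execution with probability at least $1-\epsilon$. For the analysis only, we also let an interrupted pass run to its end, with exact answers for the queries that would have been protected.

Say that a region $\rho$ *matches* class $a$ if $\Pr_D[\rho(x)\ne\mathbf 1\{c=a\}]\le\epsilon_1$. We first show that, with probability $1-\epsilon$, every pass submits a matching region for every class.

**Case (a).** Let $\epsilon_1=9B\epsilon$. Consider the first iteration in which $\lambda$ is accurate for $a$. By Lemma 2, every candidate $h$ has $v_a(1-h)\le3\epsilon$, and every output with $v_a(1-h)\le\epsilon$ is a candidate.

At the start of a round, put $m=\sum_{b\ne a}v_b(\rho)$, and pick $b\ne a$ with $v_b(\rho)\ge m/C$. In each trial, with conditional probability at least $q/2$, the code $\lambda'$ is accurate for $b$ and $\mathcal A$ succeeds. Its output is then a candidate that removes mass at least $m/C-\epsilon$ from $\rho$.

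If some trial succeeds, the chosen $h$ removes at least $m/C-2\epsilon$, of which at most $3\epsilon$ belongs to class $a$. So $m$ is replaced by at most $(1-1/C)m+5\epsilon$. After $B$ rounds,
$$m\le\epsilon+5C\epsilon\qquad\text{and}\qquad v_a(1-\rho)\le3B\epsilon.$$
Since $B\ge C$, the region matches $a$. Over all passes and classes, the failure probability is at most $R_{\max}C(B+1)(1-q/2)^K$. This is at most $\epsilon$ for a suitable $K=N^{O(d)}$.

**Case (b).** Let $\epsilon_1=\epsilon$. Each iteration generates $C$ codes, runs $\mathcal A$ on the resulting answers, and submits the $C$ decision regions of its output. With probability at least $q^C/2$, all codes are accurate and $\mathcal A$ succeeds. Hence $N^{O(Cd)}$ iterations and requests suffice.

**Case (c).** Proceed as in (b), but compute the codes of the supplied features by the classical spectral method. Draw $g$ uniformly from a sufficiently fine inverse-polynomial grid in $[-1,1]^C$. Second and third moments give
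$$G=\sum_c\lambda_c\lambda_c^\top,\qquad G_g=\sum_c(g\cdot\lambda_c)\lambda_c\lambda_c^\top.$$
Since $V$ is invertible, the vectors $G^{-1/2}\lambda_c$ are orthonormal. They are eigenvectors of $G^{-1/2}G_gG^{-1/2}$ with eigenvalues $g\cdot\lambda_c$.

The points $0,\lambda_1,\dots,\lambda_C$ are at least $1/N$ apart. With probability at least $1/2$, the eigenvalues are therefore $N^{-O(1)}$-separated from each other and from $0$. We also have $G\succeq N^{-2}I$. By the Weyl and Davis–Kahan bounds, moments of accuracy $N^{-O(1)}$ determine each $\pm\lambda_c$ to any prescribed inverse-polynomial accuracy. The eigenvalue fixes the sign.

This recovers $V$ up to the numbering of the classes. Queries are answered by $v(\phi)=V^{-\top}(\langle\phi_i,\phi\rangle)_i$. An iteration succeeds with probability at least $1/4$, so $N^{O(1)}$ requests of accuracy $N^{-O(1)}$ suffice.

**The selection rule.** For a region $\rho$ of positive mass, put
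$$\mu=\langle\rho\rangle,\qquad\iota=\mu-\max_cv_c(\rho),\qquad\Gamma=\mu-\langle\rho,\rho\rangle/\mu.$$
From $(\max_cv_c)^2\le\langle\rho,\rho\rangle\le\mu\max_cv_c$, we get $\iota\le\Gamma\le2\iota$. We estimate $\mu$ to within $\epsilon_1$, and also $\Gamma$ when $\hat\mu\ge50\epsilon_1$. We *accept* $\rho$ if $\hat\mu\ge50\epsilon_1$ and $\hat\Gamma\le3\epsilon_1$.

An accepted region has $\iota\le4\epsilon_1$, so one *dominant* class holds more than $90\%$ of its mass. For two accepted regions, $\langle\rho,\rho'\rangle/(\mu\mu')$ exceeds $0.8$ if their dominant classes agree, and is below $0.2$ otherwise. We can therefore tell the two cases apart. For each dominant class, keep the accepted region with the largest $\hat\mu$.

If class $a$ has probability $p_a\ge52\epsilon_1$, a region matching $a$ is accepted, with $\hat\mu\ge p_a-2\epsilon_1$. The region finally kept for $a$ then has $v_a(\rho)\ge p_a-7\epsilon_1$. Thus every class has mass at most $52\epsilon_1$ that is not covered by a kept region of its own. Every kept region contains mass at most $4\epsilon_1$ from other classes. It follows that some permutation $\sigma$ satisfies
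$$\Pr_D[\sigma(f(x))\ne c]\le56C\epsilon_1.$$

**Counting mistakes.** The first two blocks meeting $I$ cost at most $2T_1$. Every later block uses a classifier built inside $I$, and there are at most $|I|/T_1$ such blocks. The task boundaries cut them into at most $S+|I|/T_1$ segments.

Within a segment, at most $C$ samples are the first with their value of $f$. A mistake on any other sample requires that $\sigma\circ f$ misclassify either that sample or the previous one with the same value of $f$. Each misclassified sample is charged at most twice. The expected number of mistakes is therefore at most
$$2T_1+C\big(S+|I|/T_1\big)+2(56C\epsilon_1+2\epsilon)|I|,$$
which proves (2).

Finally, IGT stores $O(R_{\max}+CB)=O(C^2\log N)$ descriptions of $M$ bits, since only the best candidate of a round need be kept. Everything else takes $\mathrm{poly}(C,\log N)$ bits. The work between consecutive requests is polynomial. ∎

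## B Proof of the Lower Bound

Notation in this appendix is local. Let $k=\lfloor\frac14\log_2C\rfloor$ in case (a) and $k=\lfloor C/2\rfloor$ in case (b). In both cases $k\le\log_2n$, and both $k$ and $n$ are large when $C_0$ is. Put
$$\tau=n^{-5},\qquad T=\lfloor n^{k/10}\rfloor=2^{o(n)}.$$
It suffices to prove the accuracy bound for $t\le T$.

### B.1 The Hard Problems

The *password* $s$ has $2k\lfloor\frac12\log_2n\rfloor$ bits, read as integers $s_1,\dots,s_k\in[0,n)$. The *key* is $\kappa\in\{\pm1\}^{2n}$. The family has one member for each pair $(s,\kappa)$.

**Lemma 4.** *There are points $m_1(s),\dots,m_C(s)\in[-1,1]^r$, with $r\le2k$, such that $\sum_cp(m_c(s))$ is independent of $s$ for every polynomial $p$ of degree at most $k$. Given to coordinatewise accuracy $n^{-7}$, any one of the points determines $s$ in case (a). In case (b), the unordered collection does.*

*Proof.* (a) Draw $\chi$ uniformly from $\mathbb Z_C^k$. There are at most $8^k$ nonzero integer vectors $b$ with $\|b\|_1\le k$. Each has $b\cdot\chi\equiv0\pmod C$ with probability at most $k/C$. Since $k8^k<C$, we can fix $\chi$ with no such relation. Let $m_c(s)$ list the real and imaginary parts of
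$$w_{cj}=\exp\Big(2\pi\mathrm i\,\frac{n\chi_jc+s_j}{nC}\Big),\qquad j=1,\dots,k.$$
A polynomial of degree at most $k$ is a combination of products $\prod_jw_{cj}^{b_j}$ with $\|b\|_1\le k$. The sum of such a product over $c$ is $C$ if $b=0$, and $0$ otherwise. Accuracy $n^{-7}$ identifies the root of unity $w_{cj}$, and its exponent modulo $n$ is $s_j$.

(b) Let the $m_c(s)$ be the roots of
$$\mathsf T_C(X)+\frac1{nC}\sum_{j=1}^ks_jX^{j-1},$$
where $\mathsf T_C$ is the Chebyshev polynomial. The added term is at most $1/2$ in absolute value on $[-1,1]$. By the alternation of $\mathsf T_C$, all $C$ roots lie in that interval. Their first $C-k\ge k$ elementary symmetric functions do not depend on $s$, so neither do their first $k$ power sums. Moving the roots by $n^{-7}$ within $[-1,1]$ changes each coefficient by at most $C4^Cn^{-7}<1/(2nC)$. Hence they determine $s$. ∎

We also use a standard small-bias construction. For $p\in\mathbb F_{2^{2n}}$, write $(1,p,\dots,p^{n-1})$ as $2n^2$ bits. Use these bits as the coefficients of $X,X^2,\dots,X^{2n^2}$ in a polynomial $P_p\in\mathbb F_2[X]$. A $2h$-bit seed $(\alpha,\beta)\in\mathbb F_{2^h}^2$ defines the function
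$$p\mapsto(-1)^{\operatorname{Tr}(\beta P_p(\alpha))}.$$

**Lemma 5.** *Multiply the values of this function on a nonempty set of at most $n$ distinct points by any product of seed bits, coded as $\pm1$. For a uniform seed, the result has mean at most $2n^22^{-h}$ in absolute value.*

*Proof.* By the Vandermonde determinant, the sum $P$ of the polynomials $P_p$ is nonzero. It has no constant term. The product of seed bits is a sign depending on $\alpha$, times $(-1)^{\operatorname{Tr}(\beta\beta_0)}$ for some fixed $\beta_0$. The average over $\beta$ vanishes unless $P(\alpha)=\beta_0$, which holds for at most $2n^2$ values of $\alpha$. ∎

Embed $\{0,1\}^n$ and $\{0,1\}^n\times[d]$ in $\mathbb F_{2^{2n}}$. Let $F_s(u)$ and $G_\kappa(u,i)$ be the functions with seeds $s$ and $\kappa$. Their biases in Lemma 5 are at most
$$\delta_1=n^{-2k/5}\qquad\text{and}\qquad\delta_2=2n^22^{-n},$$
respectively.

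To draw a sample, choose the class $c$ uniformly, and let $c[1],\dots,c[d]\in\{\pm1\}$ be its bits. The input is $x=(z,u,j,b,g)$, generated with independent randomness as follows:

- $z\in\{\pm1\}^r$ has independent coordinates with means $\tau m_c(s)$;
- the *nonce* $u\in\{0,1\}^n$ and the index $j\in[2n]$ are uniform;
- $b_i=c[i]\,G_\kappa(u,i)$ for $i=1,\dots,d$;
- the *hint* $g\in\{\pm1\}$ has mean $\tau\kappa_jF_s(u)$.

**Proof of part 1.** The queries $z_i$ have $v_c(z_i)=\tau m_{ci}(s)/C$. Answers accurate to $n^{-13}$ give $m_c(s)$ to accuracy $n^{-7}$, and hence give $s$. The query $gF_s(u)\mathbf 1\{j=j_0\}$ has signature entries $\tau\kappa_{j_0}/(2nC)$, which reveals $\kappa_{j_0}$. The key decodes the class from $(u,b)$. Finally, querying the $C$ decoded class indicators identifies the classes to which the answers refer. All of this takes $O(n)$ bits of memory. ∎

### B.2 Permuted Labels Hide the Password

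Within a task, the labels are independent and uniform, and they are independent of the permutation $\pi$. Given the labels, the density of the vectors $z_t$ relative to the uniform distribution is
$$\mathbb E_\pi\prod_{t,i}\big(1+\tau z_{ti}\,m_{\pi^{-1}(y_t),i}(s)\big).$$
Expand in powers of $\tau$. A term of degree at most $k$ averages a product of monomials over distinct classes. By inclusion–exclusion, it is a polynomial in sums $\sum_cp(m_c(s))$ with $\deg p\le k$. It is therefore independent of $s$. The remaining terms total at most $\sum_{i>k}(\ell r\tau)^i\le n^{-k}$.

Let $Y$ collect the pairs $(y_t,z_t)$ of all tasks meeting $[1,T]$. At a cost of $Tn^{-k}$ in total variation, we may draw $Y$ from its law for $s=0$. We keep the conditional law of everything else given $(Y,s)$.

Now fix $Y$, and let $\vartheta$ consist of $s$, $\kappa$ and the permutations. Its law has three properties.

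- The password $s$ is uniform.
- The key $\kappa$ is uniform and independent of all other parts of $\vartheta$.
- Given $s$, the permutations of any $n$ tasks have joint density at most $\big(\frac{1+\tau}{1-\tau}\big)^{\ell rn}\le2$ relative to uniform, by Bayes' rule.

Call $e_t=(t,u_t,j_t,b_t,g_t)$ the *record* at time $t$. Let $\Pr_0$ and $\mathbb E_0$ refer to independent, uniformly random records. Given $\vartheta$, the real records are independent, with density
$$\Lambda_e(\vartheta)=\big(1+\tau g\kappa_jF_s(u)\big)\prod_{i=1}^d\big(1+b_ic_t[i]G_\kappa(u,i)\big)\tag{4}$$
relative to $\Pr_0$. Here the class $c_t$ is determined by $Y$ and $\vartheta$. For a set $A$ of records, put $\Lambda_A=\prod_{e\in A}\Lambda_e$.

### B.3 A Small Memory Holds Only a Few Records

By fixing its random bits, we may assume that the learner is deterministic. Include its latest prediction in its state $\sigma_t$, which then has $M'\le c_0n^2/\log C+d$ bits. With $Y$ fixed, $\sigma_t$ is a function of $\sigma_{t-1}$ and $e_t$. Put $J=\lfloor2M'/n\rfloor+2$, and take $c_0$ small enough that
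$$(d+1)(J+1)\le n/50.$$

For $|A|\le J+1$, expanding (4) writes $\Lambda_A$ as a sum of at most $2^{n/50}$ terms, each bounded by $1$. Apart from the constant $1$, they are of two kinds.

- *Password terms* contain factors $F_s$ but no factor $G_\kappa$. Their absolute values sum to at most $(1+\tau)^{J+1}-1\le1$, and they do not involve the permutations.
- *Key terms* contain at least one factor $G_\kappa$.

If the nonces in $A$ are distinct, Lemma 5 gives
$$|\mathbb E_\vartheta\Lambda_A-1|\le\delta_1+2^{n/50}\delta_2.\tag{5}$$

The next lemma says that the state carries little more information about $\vartheta$ than $J$ stored records would.

**Lemma 6.** *There are sets $A_t\subseteq\{e_1,\dots,e_t\}$, determined by the records, each with at most $J$ elements and with distinct nonces, such that for $t\le T$,*
$$\mathbb E_\vartheta\sum_\sigma\Big|\Pr(\sigma_t=\sigma\mid\vartheta)-\mathbb E_0\big[\Lambda_{A_t}(\vartheta)\mathbf 1\{\sigma_t=\sigma\}\big]\Big|=O(t\,n^{-k/5}).$$

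*Proof.* Start with $A_0=\emptyset$. Given $A_{t-1}$, let $B=A_{t-1}\cup\{e_t\}$.

For each $\vartheta$, apply the real transition kernel to the two measures at time $t-1$. This does not increase their $\ell_1$ distance. Under $\Pr_0$, the record $e_t$ is independent of the past, so the second measure becomes $\mathbb E_0[\Lambda_B\mathbf 1\{\sigma_t=\cdot\}]$. It therefore suffices to choose $A_t\subseteq B$ with
$$\mathbb E_\vartheta\sum_\sigma\big|\mathbb E_0[(\Lambda_B-\Lambda_{A_t})\mathbf 1\{\sigma_t=\sigma\}]\big|=O(n^{-k/5}).\tag{6}$$

**The partition.** For each $\sigma$, start with the event $E$ that $\sigma_t=\sigma$ and the nonces in $B$ are distinct. While $\Pr_0(E)\ge2^{-M'-n}$, choose an inclusion-maximal set $A$ of possible records such that
$$\Pr\nolimits_0(A\subseteq B\mid E)\ge2^{-n|A|/2}.$$
The empty set satisfies this inequality, so a maximal set exists. Make $E\cap\{A\subseteq B\}$ a *piece*, put $A_t=A$ on it, and remove it from $E$. Outside all pieces, put $A_t=\emptyset$.

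A fixed set $A$ occurs among the records with probability at most $2^{-n|A|}$. Hence $2^{-n|A|}\ge2^{-n|A|/2-M'-n}$, which gives $|A|\le J$.

The event outside all pieces has probability at most $(1+T^2)2^{-n}$. As $\Lambda_B\le2^{n/50}$, it contributes at most $2^{-n/2}$ to (6).

**One piece.** By maximality, each record outside $A$ lies in $B$ with conditional probability below $2^{-n/2}$. At most $4nT2^d\le2^{n/6}$ possible records have a given nonce. So two independent copies of $B\setminus A$, conditioned on the piece, share a nonce with probability at most $n2^{-n/3}$. Write
$$\mathbb E_0[\Lambda_B-\Lambda_A\mid\text{piece}]=\Lambda_A\,(W_1+W_2),$$
where $W_1$ and $W_2$ are the conditional means of the sums of the password terms and of the key terms of $\Lambda_{B\setminus A}$.

Express $W_1^2$ and $W_2^2$ using the two copies. When the copies share no nonce, Lemma 5 applies to each product of two terms. We apply it to $F_s$ for password terms. We apply it to $G_\kappa$ for key terms, where the factors $\kappa_j$ form the product of seed bits. This gives
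$$\mathbb E_sW_1^2\le\delta_1+n2^{-n/3}\le2\delta_1\quad\text{for every }\kappa,$$
$$\mathbb E_\kappa W_2^2\le2^{n/25}\big(\delta_2+n2^{-n/3}\big)\quad\text{for every $s$ and all permutations.}$$
Together with $\Lambda_A\le2^{n/50}$, the second bound yields $\mathbb E_\vartheta[\Lambda_A|W_2|]\le2^{-n/10}$.

For $W_1$, let $\Lambda'_A$ be $\Lambda_A$ with the first factor of (4) omitted from each record. Then $\Lambda_A\le2\Lambda'_A$. The function $\Lambda_A'$ depends only on $\kappa$ and on at most $J$ permutations, and Lemma 5 gives $\mathbb E_\kappa\Lambda'_A\le2$. Replacing these permutations by uniform ones, independent of $s$, costs a factor $2$. Averaging over $s$ first, we obtain
$$\mathbb E_\vartheta[\Lambda_A|W_1|]\le8\sqrt{2\delta_1}=O(n^{-k/5}).$$
Summing over the pieces, weighted by their probabilities, proves (6). ∎

**Proof of part 2.** Average over $\vartheta$ in Lemma 6 and apply (5). For every $Y$ and every $t\le T$, the real law of $\sigma_t$ is within $O(n^{-k/10})$ of its law under $\Pr_0$. In particular, this holds for the prediction $\hat y_t$.

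With uniform records, $\hat y_t$ depends only on earlier labels, on $z_1,\dots,z_t$, and on independent randomness. Given these and the permutations, each value of $y_t$ has probability at most $\frac1C\big(\frac{1+\tau}{1-\tau}\big)^r$. Adding the cost from Appendix B.2,
$$\Pr(\hat y_t=y_t)\le\frac1C\Big(\frac{1+\tau}{1-\tau}\Big)^r+O(n^{-k/10})+Tn^{-k}\le\frac1C+\frac1n.\qquad∎$$

## C Future Works

IGT establishes what is possible, but its exponents are large and we do not propose it as a practical optimizer. Theorem 1 gives no guarantee for UPGD itself, and it says nothing about intervals shorter than $T_0$. It also assumes that the schedule of permutations does not react to the samples.

Our hard problems are built from pseudorandom functions. Whether natural families, such as multiclass linear classifiers with a margin, admit a one-time cost polynomial in both $N$ and $C$ remains open. So does the factor $\log C$ between our two exponents for joint learners.
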